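# Exact Feature–Proxy Alignment for Softmax-Loss with a Trainable Bias and Unconstrained Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Proxy-based metric learning rests on the assumption that training brings each feature vector to the proxy of its class. This study shows that the assumption holds exactly once the class biases, which are usually set to zero, are trained. Features are treated as free unit vectors in $\mathbb R^D$. The number of classes $C$ and the class sizes are arbitrary. At every logit scale $\beta$, every global minimizer of the softmax loss with bias has each feature equal to its proxy. If $D\ge3$ and either $\beta\le(D-1)/2$ or $C\le D$, the same holds at every local minimizer, and gradient descent with a small step size converges to such a configuration from almost every initialization. The statement on local minimizers can fail when $C=D+1$ and $\beta>D$. Without the bias, the statement on global minimizers can fail already for three classes of unequal size. The proof identifies the only term that could push features away from proxies with the entropy production of the confusion matrix, whose sign is known.

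**keywords:** Deep Metric Learning, Proxy, Softmax Loss, Bias, Neural Collapse, Class Imbalance

# Chapter 1. Introduction

Deep metric learning embeds images in a sphere so that images of one class lie close together. A pair-based loss compares images with each other. A proxy-based loss compares each image with one trainable vector per class, which is much cheaper. The justification for this replacement [1] needs every feature vector to end up near its proxy.

The thesis [2] asked when this actually happens for the softmax loss. It observed that the best position for a feature can be nearer to a wrong proxy than to its own, and it bounded the gap in terms of the proxies. Its upper bound on the squared gap never falls below $0.78$, so the question whether the gap vanishes remained open. In the study of neural collapse [3] the same property is called *self-duality*. The known results on it, reviewed in Section 2.3, mostly need classes of equal size and few classes relative to the dimension. Retrieval and face recognition typically satisfy neither condition.

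Like most work on normalized losses, [2] sets the bias of the last layer to zero. The purpose of this study is to show that this simplification decides the answer. We keep the bias and train it. Treating the features as free variables, we prove the following for any number of classes and any class sizes.

- Every global minimizer has zero gap. So does every stationary point at which the proxies are not all equal and no feature makes an obtuse angle with its proxy (Theorem 2).
- Suppose that $D\ge3$, and that $\beta\le(D-1)/2$ or $C\le D$. Then every local minimizer has zero gap, and small-step gradient descent drives the gap to zero from almost every initialization (Theorem 3). This is our main result.
- For any fixed bias, including zero, and proxies that are not all equal, the gap of the optimal features is bounded by the proxy gradient and the error in the predicted class frequencies (Theorem 1).

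Section 3.3 treats clipped features, weight decay and angular margins. Chapter 4 shows that the bias cannot be dropped, and that the condition on $\beta$ is sharp up to a factor of about two.

# Chapter 2. Related Works in Deep Metric Learning

## 2.1 Basic Concepts and Notations

Let $C\ge2$ and $D\ge2$. We write $\mathbb S$ for the unit sphere of $\mathbb R^D$, $\mathbb B$ for the closed unit ball, and $\|\cdot\|$ for the Euclidean norm. Class $c$ has $n_c\ge1$ feature vectors $f_{c,i}\in\mathbb S$, a proxy $w_c\in\mathbb S$ and a bias $b_c\in\mathbb R$. Put $N=\sum_c n_c$, $\pi_c=n_c/N$ and $W=(w_1,\dots,w_C)$. As in [2] and in the unconstrained feature model [4], the features are free variables.

Fix $\beta>0$ and $\kappa\ge0$. The loss of one feature of class $c$, and the total loss, are

$$\ell_c(f)=\log\Big(\kappa+\sum_{j\ne c}e^{\beta(w_j-w_c)^\top f+b_j-b_c}\Big),\qquad \mathcal L=\frac1N\sum_{c,i}\ell_c(f_{c,i}).\tag{2.1}$$

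When $\kappa=0$ we always assume $\max_c\pi_c<1/2$. The parameter $\theta=((f_{c,i}),W,b)$ ranges over $\mathcal M=\mathbb S^{N+C}\times\mathbb R^C$. We write $\nabla$ for the Euclidean gradient, and $\operatorname{grad}$ and $\operatorname{Hess}$ for the Riemannian gradient and Hessian.

**Definition 1.** *A configuration is* aligned *if $f_{c,i}=w_c$ for all $c$ and $i$. A stationary point is a* strict saddle *if $\operatorname{Hess}\mathcal L$ has a negative eigenvalue there.*

**Lemma 1.** *For all real $a$ and $\sigma$, the set of $\theta\in\mathbb B^N\times\mathbb S^C\times\mathbb R^C$ with $\mathcal L\le a$ and $\sum_cb_c=\sigma$ is compact.*

*Proof.* It suffices to bound the differences of the biases. Order them as $b_1\ge\dots\ge b_C$. If $\kappa>0$, then for each $c\ge2$,
$$\mathcal L\ge\pi_c(b_1-b_c-2\beta)+(1-\pi_c)\log\kappa .$$
If $\kappa=0$, then
$$\mathcal L+2\beta\ge\pi_1(b_2-b_1)+\sum_{c\ge2}\pi_c(b_1-b_c)=(1-2\pi_1)(b_1-b_2)+\sum_{c\ge2}\pi_c(b_2-b_c).\qquad\square$$

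A common shift of the biases does not change $\mathcal L$, so global minimizers exist. When all proxies are equal, the smallest possible loss is
$$\mathcal L_0=\min_b\sum_c\pi_c\log\Big(\kappa+\sum_{j\ne c}e^{b_j-b_c}\Big).$$
For $\kappa=1$ this is the entropy of $\pi$, the loss of the best constant prediction. Take a minimizing $b$ and an aligned configuration whose proxies are not all equal. Each exponent in (2.1) is then at most $b_j-b_c$, and some are smaller. Hence
$$\min\mathcal L<\mathcal L_0.\tag{2.2}$$

## 2.2 Examples of Proxy-based Loss

Formula (2.1) contains three standard losses, each with a bias added.

- $\kappa=1$ is the normalized softmax loss [5]. The loss of [2] is the case $\beta=1$, $b=0$.
- $\kappa=e^{-\beta m}$ is the CosFace loss [6] with margin $m$, minus the constant $\beta m$.
- $\kappa=0$ is the Proxy-NCA loss [1].

The angular margin losses A-softmax [7] and ArcFace [8] appear in Section 3.3.

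## 2.3 Known Relations Between Feature Vectors and Proxies

For classes of equal size and $C\le D+1$, the global minimizers of the bias-free softmax loss are aligned regular simplices [9]. In the same range, [10] shows that the margin losses share these minimizers. [11] includes the bias and finds that all biases are equal at the minimum.

For equal classes, $C<D$ and $\beta$ below roughly $2D$, [12] shows that all other stationary points are strict saddles. It leaves $C\gg D$ to future work. The corresponding result for weight decay, also for $C<D$, is in [13].

For more classes, [14] studies the bias-free limit $\beta\to\infty$ with equal classes. It proves alignment for $D=2$ and for $C\le D+1$, and [15] proves it for $D+2\le C\le2D$. For unequal classes, [16] shows that alignment fails in the bias-free model without normalization.

Our results concern finite $\beta$ with a trained bias, and they do not address the bias-free limit problem of [14]. The works above obtain alignment by first identifying the optimal proxies. For general $C$ and $D$ these are unknown, and our argument does not need them.

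# Chapter 3. Analysis of Softmax-Loss with Bias

The statement examined in [2] is the following.

**Assumption:** $\|f_{c,i}-w_c\|\to0$ during training, for all $c$ and $i$.

We first study stationary points and then the training dynamics.

## 3.1 Relative Location of Feature Vectors and Proxies

Define probabilities by
$$p_{cj}(f)=e^{\beta(w_j-w_c)^\top f+b_j-b_c-\ell_c(f)}\quad(j\ne c),\qquad p_{cc}(f)=\kappa e^{-\ell_c(f)}.$$
Let $V_c(f)$ be the covariance matrix of the proxies under $(p_{cj}(f))_j$. Differentiation gives
$$\nabla\ell_c=-\beta g_c,\qquad g_c(f)=\sum_jp_{cj}(f)(w_c-w_j),\qquad\nabla^2\ell_c=\beta^2V_c.\tag{3.1}$$
In particular, $\ell_c$ is convex on $\mathbb R^D$. The next lemma refines the Lagrange condition of [2, Proposition 3].

**Lemma 2.** *Suppose that the proxies are not all equal. Then $\ell_c$ has a unique minimizer $x_c$ on $\mathbb B$, and $x_c\in\mathbb S$. Let $f\in\mathbb S$ be a stationary point of $\ell_c$ on $\mathbb S$, so that $g_c(f)=\lambda f$ for some $\lambda$. If $f=x_c$, then $\lambda>0$ and $w_c^\top f>0$. Otherwise $\lambda<0$ and $w_c^\top f<0$.*

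*Proof.* For every $f\in\mathbb R^D$,
$$w_c^\top g_c(f)=\frac12\sum_jp_{cj}(f)\|w_c-w_j\|^2>0.\tag{3.2}$$
So the gradient never vanishes, and the minimizers on $\mathbb B$ lie in $\mathbb S$. They form a convex set, so there is only one.

If $g_c(f)=\lambda f$, then (3.2) gives $\lambda\,w_c^\top f>0$. By convexity, such an $f$ minimizes $\ell_c$ on $\mathbb B$ exactly when $\lambda\ge0$. □

Now place all features of class $c$ at $x_c$, and let $z_c=x_c-w_c$ be the gap. Define the *confusion matrix* by $F_{cj}=\pi_cp_{cj}(x_c)$ for $j\ne c$ and $F_{cc}=0$. Put
$$d_c=\sum_jF_{cj},\qquad r_c=\sum_j(F_{jc}-F_{cj}),\qquad h_c=d_cx_c-\sum_jF_{jc}x_j.$$
Then
$$\pi_cg_c(x_c)=d_cw_c-\sum_jF_{cj}w_j,\qquad\nabla_{w_c}\mathcal L=-\beta h_c,\qquad\frac{\partial\mathcal L}{\partial b_c}=r_c.\tag{3.3}$$
Note that $r_c=\sum_j\pi_jp_{jc}(x_j)-\pi_c$ is the predicted frequency of class $c$ minus its true frequency. A stationary bias thus makes the row and column sums of $F$ agree, as in Sinkhorn scaling [17].

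The following lemma is the main step. It uses neither the optimality of $x_c$ nor the normalization.

**Lemma 3.** *Let $x_c,w_c\in\mathbb R^D$ and $b\in\mathbb R^C$ be arbitrary, and define $z,F,d,r,h$ as above. With $\rho=\max_c\|w_c\|$,*
$$\sum_c\big(\pi_cg_c(x_c)-h_c\big)^\top z_c\le\frac12\sum_cr_c\|z_c\|^2+\rho\|r\|_1\sum_c\|z_c\|.\tag{3.4}$$
*In particular, the left side is nonpositive when $r=0$.*

*Proof.* Let $A_{cj}=x_c^\top w_j-x_j^\top w_c$, which is antisymmetric in $c$ and $j$. Expanding both sides shows that
$$x_c^\top z_j-w_j^\top z_c=z_c^\top z_j-A_{cj}.$$
By (3.3), the left side of (3.4) is therefore
$$-\sum_cd_c\|z_c\|^2+\sum_{c,j}F_{cj}\big(z_c^\top z_j-A_{cj}\big).$$
The row sums of $F$ are $d_c$ and its column sums are $d_c+r_c$. So this expression equals
$$\frac12\sum_cr_c\|z_c\|^2-\frac12\sum_{c,j}F_{cj}\|z_c-z_j\|^2-\sum_{c,j}F_{cj}A_{cj}.\tag{3.5}$$

It remains to bound the last sum from below. Put $u_c=\log\pi_c-\beta w_c^\top x_c-2b_c-\ell_c(x_c)$. The exponential form of $F$ gives
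$$\log F_{cj}-\log F_{jc}=\beta A_{cj}+u_c-u_j\qquad(c\ne j).\tag{3.6}$$
Let $J_{cj}=\max\{F_{cj}-F_{jc},0\}$. By antisymmetry, $\sum F_{cj}A_{cj}=\sum J_{cj}A_{cj}$.

Regard $J$ as a flow on the set of classes. Its net inflow at $c$ is $r_c$. By the flow decomposition theorem [18, Theorem 3.5], $J$ is a nonnegative combination of directed cycles and of simple directed paths from classes with $r_c<0$ to classes with $r_c>0$. These use only arcs with $J_{cj}>0$, and the paths have total weight $\frac12\|r\|_1$.

On an arc with $J_{cj}>0$, the right side of (3.6) is positive. The terms $u_c-u_j$ cancel around a cycle, so the sum of $A$ over each cycle is positive.

For the paths we use
$$|A_{cj}|=|z_c^\top w_j-z_j^\top w_c|\le\rho(\|z_c\|+\|z_j\|).$$
The sum of $A$ over a simple path is thus at least $-2\rho\sum_c\|z_c\|$. Hence $\sum F_{cj}A_{cj}\ge-\rho\|r\|_1\sum_c\|z_c\|$, and (3.5) gives the claim. □

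When $r=0$, equation (3.6) gives
$$\beta\sum_{c,j}F_{cj}A_{cj}=\frac12\sum_{c\ne j}(F_{cj}-F_{jc})\log\frac{F_{cj}}{F_{jc}}.\tag{3.7}$$
The right side is Schnakenberg's entropy production [19] of a Markov chain with stationary flow $F$, and it is nonnegative term by term. Without a trained bias, the flow need not be stationary and this identity is lost.

We return to unit proxies and to the minimizers $x_c$ of Lemma 2. Define
$$E_c=\frac12\sum_jF_{cj}\|w_c-w_j\|^2,\qquad E=\min_cE_c,\qquad\delta=\frac1\beta\max_c\|\operatorname{grad}_{w_c}\mathcal L\|+\|r\|_1.$$

**Theorem 1.** *Let the proxies be not all equal, let $b$ be arbitrary, and place the features of each class $c$ at $x_c$. Then $E>0$ and*
$$\Big(\frac1C\sum_c\|x_c-w_c\|^2\Big)^{1/2}\le\frac{6\delta}{E}.$$

*Proof.* Let $s_c=w_c^\top x_c$. By Lemma 2 and (3.2),
$$\pi_cg_c(x_c)=\lambda_cx_c,\qquad0<s_c\le1,\qquad\lambda_c=E_c/s_c\ge E>0.$$
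In particular $\|z_c\|<\sqrt2$, which proves the claim if $\delta>E/4$. So assume $\delta\le E/4$.

Write $h_c=\mu_cw_c+\tau_c$ with $\tau_c\perp w_c$, so that $\operatorname{grad}_{w_c}\mathcal L=-\beta\tau_c$. Then
$$\mu_cs_c+\tau_c^\top x_c=h_c^\top x_c=d_c-\sum_jF_{jc}\,x_j^\top x_c\ge-r_c.$$
Hence $\mu_c\ge-\delta/s_c=-\delta\lambda_c/E_c\ge-\lambda_c/4$. Since $|r_c|\le E/4$, we get
$$\lambda_c+\mu_c-r_c\ge E/2.$$

For unit vectors, $x_c^\top z_c=-w_c^\top z_c=\frac12\|z_c\|^2$. Lemma 3 therefore reads
$$\frac12\sum_c(\lambda_c+\mu_c-r_c)\|z_c\|^2\le\sum_c\tau_c^\top z_c+\|r\|_1\sum_c\|z_c\|\le\delta\sum_c\|z_c\|.$$
The left side is at least $\frac E4\sum_c\|z_c\|^2$. The Cauchy–Schwarz inequality now gives the bound $4\delta/E$. □

**Theorem 2.** *For all $C$, $D$, $\beta$ and class sizes as in Section 2.1, the following hold.*

*(a) Consider a stationary point of $\mathcal L$ on $\mathcal M$ at which the proxies are not all equal and $w_c^\top f_{c,i}\ge0$ for all $c,i$. This point is aligned, and its confusion matrix is symmetric.*

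*(b) Every global minimizer of $\mathcal L$ on $\mathcal M$ is such a point.*

*Proof.* (a) Lemma 2 gives $f_{c,i}=x_c$. Stationarity in $W$ and $b$ gives $\delta=0$, so $x_c=w_c$ by Theorem 1. Then $A=0$, so every term on the right of (3.7) vanishes and $F$ is symmetric.

(b) By (2.2), the proxies are not all equal. Each feature minimizes $\ell_c$ on $\mathbb S$, so it equals $x_c$, and $w_c^\top x_c>0$. □

For a frozen bias, Theorem 1 has a converse when the proxies are affinely independent.

**Proposition 1.** *Let $C\ge3$, let the proxies be affinely independent, and let $b$ be arbitrary. Place the features at $x_c$, and suppose that $\operatorname{grad}_{w_c}\mathcal L=0$ for all $c$. Then the configuration is aligned if and only if $r=0$. In that case $F$ is symmetric.*

*Proof.* If $r=0$, apply Theorem 1.

Conversely, let $x_c=w_c$ for all $c$. By (3.3), both $\sum_jF_{cj}w_j$ and $\sum_jF_{jc}w_j$ are multiples of $w_c$. By affine independence, the linear relations $\sum_ja_jw_j=0$ form a space of dimension at most one. The first sum gives a relation whose coefficients are positive for all $j\ne c$. Letting $c$ vary, we see that the space is spanned by a vector $a$ with positive entries.

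Hence there are numbers $t_c$ with $F_{cj}-F_{jc}=t_ca_j$ for $j\ne c$. Antisymmetry gives $t_c/a_c=-t_j/a_j$ for all $c\ne j$. Since $C\ge3$, this forces $t=0$. So $F$ is symmetric and $r=0$. □

Under these hypotheses, the bias-free loss of [2] has zero gap exactly when it predicts the class frequencies correctly.

## 3.2 Behavior of the Gap During Training

Theorem 2 leaves out two kinds of stationary points: those with all proxies equal, and those with an obtuse feature. We exclude both under the condition
$$D\ge3\qquad\text{and}\qquad\Big(\beta\le\frac{D-1}2\quad\text{or}\quad C\le D\Big).\tag{3.8}$$
It holds for any number of classes with the settings $D=2048$, $\beta=1$ of [2] and $D=512$, $\beta=64$ of [6]. The case $C\le D$ uses a spare direction, as in [12, 13].

**Lemma 4.** *Assume (3.8). A stationary point is a strict saddle if its proxies are all equal, or if $w_c^\top f_{c,i}<0$ for some $c,i$.*

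*Proof.* Suppose first that all proxies equal $w$. Choose a feature $f=f_{c,i}$. Since $D\ge3$, there is a unit vector $v$ orthogonal to $f$ and $w$. Move this feature to $f\cos s+v\sin s$, and move $w_c$ to $w\cos t+v\sin t$. At $t=0$ the loss does not depend on $s$. At $s=t=0$,
$$\partial_s^2\mathcal L=0,\qquad\partial_s\partial_t\mathcal L=-\frac\beta N\sum_{j\ne c}p_{cj}(f)\ne0.$$
So the Hessian is indefinite on this plane.

Now suppose that the proxies are not all equal and that $f=f_{c,i}$ has $w_c^\top f<0$. By Lemma 2, $g_c(f)=\lambda f$ with $\lambda<0$. For a unit vector $v\perp f$, (3.1) gives
$$\operatorname{Hess}\ell_c(f)[v,v]=\beta^2\,v^\top V_c(f)v+\beta\lambda.\tag{3.9}$$
It suffices to find $v$ for which this is negative.

If $C\le D$, take $v$ orthogonal to all the differences $w_j-w_c$. Their span contains $f=g_c(f)/\lambda$, so $v\perp f$. Also $v^\top V_cv=0$, so (3.9) is negative.

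If $\beta\le(D-1)/2$, let $y=\sum_jp_{cj}(f)w_j=w_c-\lambda f$. Then $\|y\|\le1$ and $1-\|y\|\le|\lambda|$. Since $\lambda\ne0$,
$$\operatorname{tr}V_c=(1-\|y\|)(1+\|y\|)<2|\lambda|.$$
The sum of (3.9) over an orthonormal basis of $f^\perp$ is therefore less than $\beta|\lambda|\big(2\beta-(D-1)\big)\le0$. So one of its terms is negative. □

Gradient descent with step size $\eta$ is the iteration
$$\theta_{k+1}=T(\theta_k),\qquad T(\theta)=R\big(\theta-\eta\operatorname{grad}\mathcal L(\theta)\big),$$
where $R$ rescales each feature and each proxy to unit length. Features, proxies and biases are updated simultaneously. We use two published results.

- **Łojasiewicz inequality [20].** If $\mathcal L$ is real-analytic near $\theta^*$, there are $K>0$ and $\omega\in(0,\frac12]$ such that $|\mathcal L-\mathcal L(\theta^*)|^{1-\omega}\le K\|\operatorname{grad}\mathcal L\|$ near $\theta^*$.
- **Avoidance of unstable points [21, Theorem 2].** Let $T$ be a $C^1$ map of a manifold to itself whose differential is everywhere invertible. Then the initial points whose orbits converge to a fixed point at which $DT$ has an eigenvalue of modulus greater than one form a null set.

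**Theorem 3.** *Assume (3.8). Then every local minimizer of $\mathcal L$ on $\mathcal M$ is aligned. Moreover, there is $\eta_0>0$ such that for every $\eta\in(0,\eta_0)$ and almost every $\theta_0\in\mathcal M$, gradient descent converges to an aligned stationary point whose proxies are not all equal. In particular,*
$$\|f_{c,i}-w_c\|\to0\qquad\text{for all }c\text{ and }i.$$

*Proof.* By Lemma 4 and Theorem 2(a), a stationary point that is not a strict saddle is aligned, and its proxies are not all equal. This proves the first claim.

The first and second derivatives of $\mathcal L$ depend on $b$ only through the probabilities $p_{cj}$. They are therefore bounded on $\mathbb B^{N+C}\times\mathbb R^C$. Writing $G=\operatorname{grad}\mathcal L(\theta)$, we also have
$$\|T(\theta)-\theta\|\le\eta\|G\|,\qquad\|T(\theta)-\theta+\eta G\|\le\tfrac12\eta^2\|G\|^2.$$
In addition, $DT$ differs from the inclusion of the tangent space by $O(\eta)$, uniformly on $\mathcal M$. So for small $\eta$ the differential $DT$ is everywhere invertible, and Taylor's formula gives
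$$\mathcal L(T(\theta))\le\mathcal L(\theta)-\frac\eta2\|G\|^2.\tag{3.10}$$

Next we show that every orbit converges, following [22]. The sum $\sum_cb_c$ is conserved, because $\mathcal L$ is invariant under a common shift of the biases. By (3.10) and Lemma 1, the orbit has a limit point $\theta^*$. This point is stationary, and $\Delta_k=\mathcal L(\theta_k)-\mathcal L(\theta^*)$ decreases to $0$.

If some $\Delta_k$ is zero, the orbit is eventually constant. Otherwise, while $\theta_k$ lies in the neighborhood given by the Łojasiewicz inequality, concavity of $t\mapsto t^\omega$ gives
$$\Delta_k^\omega-\Delta_{k+1}^\omega\ge\omega\Delta_k^{\omega-1}\cdot\frac\eta2\|\operatorname{grad}\mathcal L(\theta_k)\|^2\ge\frac\omega{2K}\|\theta_{k+1}-\theta_k\|.$$
Choose $k$ with $\|\theta_k-\theta^*\|$ and $\Delta_k$ small enough. Summing the inequality shows that the rest of the orbit stays in the neighborhood and has finite length. Hence $\theta_k\to\theta^*$.

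At a stationary point, $DT=I-\eta\operatorname{Hess}\mathcal L$. At a strict saddle this has an eigenvalue greater than one. By [21], for almost every $\theta_0$ the limit is not a strict saddle. □

## 3.3 Improving Softmax Loss and Related Losses

Condition (3.8) can be removed by clipping the features to $\mathbb B$ instead of normalizing them. Let $\Pi$ be the nearest-point projection onto $\mathbb B^N\times\mathbb S^C\times\mathbb R^C$, and consider
$$\theta_{k+1}=\Pi\big(\theta_k-\eta\nabla\mathcal L(\theta_k)\big).\tag{3.11}$$

**Theorem 4.** *For all $C$, $D$, $\beta$ and class sizes as in Section 2.1, there is $\eta_0>0$ with the following property. If $0<\eta<\eta_0$, then every orbit of (3.11) in $\mathbb B^N\times\mathbb S^C\times\mathbb R^C$ that reaches a loss below $\mathcal L_0$ satisfies $\|f_{c,i}-w_c\|\to0$ for all $c,i$.*

*Proof.* Let $\Lambda$ be a Lipschitz constant of $\nabla\mathcal L$ on $\mathbb B^{N+C}\times\mathbb R^C$, and take $\eta_0=\min\{1/\Lambda,1/\beta\}$. Since $\|\nabla_{w_c}\mathcal L\|\le\beta$, no proxy is sent to the origin before projection. The update is therefore well defined and continuous.

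The nearest-point property gives
$$\nabla\mathcal L(\theta_k)^\top(\theta_{k+1}-\theta_k)\le-\frac1{2\eta}\|\theta_{k+1}-\theta_k\|^2.$$
So each step lowers the loss by at least $\frac12(\eta^{-1}-\Lambda)\|\theta_{k+1}-\theta_k\|^2$. The sum of the biases is again conserved. By Lemma 1 the orbit is bounded, and its steps tend to zero.

Every limit point is thus a fixed point with $\mathcal L<\mathcal L_0$, so its proxies are not all equal. At a fixed point, each feature minimizes the convex function $\ell_c$ on $\mathbb B$, and hence equals $x_c$. Also $\delta=0$ there. By Theorem 1, every limit point is aligned. □

Lemma 3 also applies when normalization is replaced by weight decay. In that case there are no exceptional stationary points.

**Theorem 5.** *Let the features and proxies range over $\mathbb R^D$, let $b$ range over $\mathbb R^C$, and let $\gamma>0$. Then every stationary point of*
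$$\mathcal L+\frac\gamma2\Big(\frac1N\sum_{c,i}\|f_{c,i}\|^2+\sum_c\pi_c\|w_c\|^2\Big)$$
*is aligned.*

*Proof.* The function $\ell_c+\frac\gamma2\|\cdot\|^2$ is strictly convex, so all features of class $c$ equal one vector $x_c$. By (3.1) and (3.3), stationarity means
$$\beta g_c(x_c)=\gamma x_c,\qquad\beta h_c=\gamma\pi_cw_c,\qquad r=0.$$
Lemma 3 gives $\frac\gamma\beta\sum_c\pi_c\|z_c\|^2\le0$. □

Suppose that all classes have size $n$. The usual penalty $\frac{\gamma_f}2\sum\|f_{c,i}\|^2+\frac{\gamma_w}2\sum\|w_c\|^2$ takes the form above after rescaling features and proxies by reciprocal factors. With an unpenalized bias, every stationary point therefore satisfies
$$f_{c,i}=\sqrt{\gamma_w/(n\gamma_f)}\;w_c,$$
however small $D$ is compared with $C$.

Finally we consider angular margins. Let $\mathcal L_\psi$ be the softmax loss with bias on $\mathcal M$ in which the true-class cosine $s=w_c^\top f$ is replaced by $\psi(s)$.

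**Corollary 1.** *Put $m=1-\psi(1)$, and suppose that $\psi(s)\le s-m$ on $[-1,1]$. Then the global minimizers of $\mathcal L_\psi$ are exactly those of $\mathcal L$ with $\kappa=e^{-\beta m}$. In particular, they are aligned.*

*Proof.* We have $\mathcal L_\psi\ge\mathcal L+\beta m$, with equality at aligned configurations. Apply Theorem 2(b). □

A-softmax with normalized features satisfies the hypothesis with $m=0$. Once a bias is trained, its margin therefore does not change the set of global minimizers.

ArcFace with margin $a\in(0,\pi/2]$ uses $\psi(\cos\alpha)=\cos(\alpha+a)$ for $\alpha\le\pi-a$, commonly continued by $\cos\alpha-a\sin a$. It satisfies the hypothesis with $m=1-\cos a$. Indeed, on the first range
$$\cos(\alpha+a)-\cos\alpha=-2\sin(\alpha+\tfrac a2)\sin\tfrac a2\le-m,$$
and on the second range $a\sin a\ge1-\cos a$. Its global minimizers are thus those of CosFace with margin $1-\cos a$.

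# Chapter 4. Counterexamples

In this chapter $\kappa=1$. We check that the bias and condition (3.8) are needed.

## 4.1 The Loss Without Bias

**Proposition 2.** *Let $C=3$ and fix $b=0$. Suppose that the class sizes are not all equal and that*
$$(1-\max_c\pi_c)\log2>\log(1+2e^{-3\beta/2}).$$
*Then no global minimizer over the features and proxies is aligned.*

For example, this applies to the loss of [2], where $\beta=1$, with class sizes in the ratio $4:3:3$.

*Proof.* Suppose that a global minimizer is aligned. If two proxies coincide, both of their classes have loss at least $\log2$. By the hypothesis, the aligned equilateral triangle then has smaller total loss. So the three proxies are distinct. Lying on a sphere, they are affinely independent.

By Proposition 1, $F$ is symmetric. Here $F_{cj}=\pi_ce^{\beta w_c^\top w_j}/Z_c$ with $Z_c=\sum_je^{\beta w_c^\top w_j}$. So $\pi_c$ is proportional to $Z_c$.

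The proof of Proposition 1 also gives a linear relation among the proxies with positive coefficients. Hence they lie on a great circle, and their three angles lie in $(0,\pi)$ and sum to $2\pi$. Since $\sum_jF_{cj}w_j$ is a multiple of $w_c$, the function $\varphi(\alpha)=e^{\beta\cos\alpha}\sin\alpha$ has the same value at all three angles.

At least two of the angles exceed $\pi/2$, and $\varphi$ is strictly decreasing on $(\pi/2,\pi)$. These two therefore have a common value $\alpha$. With $q=\cos\alpha\in(-1,0)$, the equation $\varphi(2\pi-2\alpha)=\varphi(\alpha)$ becomes
$$-2q=e^{\beta(1-q)(1+2q)}.$$
If $q\ne-1/2$, one side exceeds $1$ and the other is below $1$. So the triangle is equilateral and the $Z_c$ are equal. Then the classes have equal size, a contradiction. □

## 4.2 Large Logit Scale

**Proposition 3.** *Let $C=D+1$ and $\beta>D$, and let every class have $n$ features. Take a regular simplex $W^*$ as the proxies and $b=0$. Place one feature of each class $c$ at $-w_c^*$ and the others at $w_c^*$. For all sufficiently large $n$, this configuration is a local minimizer of $\mathcal L$ on $\mathcal M$.*

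*Proof.* Let $\Delta(W,b)$ be the distance from $(W,b)$ to the orbit $\{(QW^*,t\mathbf 1):Q\in O(D),\ t\in\mathbb R\}$. All estimates below are for $(W,b)$ near $(W^*,0)$, with constants independent of $n$.

First consider the antipodal features. At $(W^*,0)$ and $f=-w_c^*$, the probabilities $p_{cj}$ with $j\ne c$ have a common value $p$. The simplex satisfies $\sum_jw_j^*=0$ and $\sum_jw_j^*w_j^{*\top}=\frac{D+1}DI$. Hence $g_c(f)=-p(D+1)f$, and (3.9) equals
$$\beta p(D+1)\Big(\frac\beta D-1\Big)>0$$
for every unit $v\perp f$. So $-w_c^*$ is a nondegenerate local minimizer of $\ell_c$.

By the implicit function theorem, there are closed neighborhoods $U_c\subset\mathbb S$ of $-w_c^*$ such that
$$\Psi(W,b)=\frac1C\sum_c\min_{U_c}\ell_c$$
is smooth. At nearby points of the orbit the minimizers are $-w_c$, and $\Psi$ has a constant value $\Psi^*$. Its gradient vanishes at these points, because in (3.3) we get $r=0$ and $h_c$ parallel to $w_c$. Therefore $\Psi\ge\Psi^*-K\Delta^2$ for some $K$.

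For the other features we use a quantitative form of the convexity argument of [9]. Put
$$t_{cj}=\beta(w_j-w_c)^\top x_c+b_j-b_c,\qquad\Phi(W,b)=\frac1C\sum_c\log\Big(1+\sum_{j\ne c}e^{t_{cj}}\Big).$$
Let $t^*=-\beta C/(C-1)$, and let $\Phi^*=\log(1+(C-1)e^{t^*})$ be the loss of the aligned simplex.

As a function of the variables $t_{cj}$, the expression for $\Phi$ has a positive definite Hessian. Its partial derivatives at $t\equiv t^*$ are equal and positive. Since the $t_{cj}$ stay bounded, there are $k_1,k_2>0$ with
$$\Phi-\Phi^*\ge k_1\sum_{c\ne j}(t_{cj}-t^*)+k_2\sum_{c\ne j}(t_{cj}-t^*)^2.$$
With $\bar w=\frac1C\sum_jw_j$, direct expansion gives
$$\sum_{c\ne j}(t_{cj}-t^*)=\frac{\beta C}2\Big(\sum_c\|w_c-\bar w-x_c\|^2+C\|\bar w\|^2\Big).$$

So $\Phi\ge\Phi^*$. With $\epsilon=(\Phi-\Phi^*)^{1/2}$, the quantities $\bar w$, $x_c-w_c$ and $t_{cj}-t^*$ are all $O(\epsilon)$. The symmetric and antisymmetric parts of $t_{cj}$ then give
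$$w_c^\top w_j=-1/D+O(\epsilon),\qquad b_j-b_c=O(\epsilon)\qquad(c\ne j).$$
The vectors $w_1^*,\dots,w_D^*$ form a basis. Near $W^*$, the coordinates of $W$ in the Gram–Schmidt basis of $w_1,\dots,w_D$ are therefore smooth functions of the inner products. Hence $\Delta=O(\epsilon)$, that is, $\Phi\ge\Phi^*+k\Delta^2$ for some $k>0$.

Near the given configuration we conclude that
$$\mathcal L\ge\frac{n-1}n\Phi+\frac1n\Psi\ge\frac{n-1}n\Phi^*+\frac1n\Psi^*+\frac{(n-1)k-K}n\,\Delta^2.$$
The first two terms on the right add up to the loss of the given configuration. The last term is nonnegative for large $n$. □

Thus, in Theorem 3, the bound $C\le D$ cannot be replaced by $C\le D+1$, and $(D-1)/2$ cannot be replaced by any number greater than $D$.

# Chapter 5. Conclusion

With free features, the gap between feature vectors and proxies is controlled by how well the classifier predicts the class frequencies. A trainable bias makes this prediction exact at every stationary point. The gap then vanishes at all global minimizers, whatever the number and sizes of the classes. Under (3.8) it also vanishes at all local minimizers and along almost every run of small-step gradient descent. The bias can be discarded after training, since an aligned feature has cosine one with its own proxy.

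These results do not say that local minimizers are global, or that different classes always receive different proxies. They also leave out the effects of a finite network and of stochastic gradients. Further work may address these points, and may locate the exact threshold for $\beta$ between $(D-1)/2$ and $D$.
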